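# Exact First-Stage Branching in Dual Decomposition Is Polynomially Competitive with Branch-and-Price in Fixed First-Stage Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a branching method for the dual decomposition of two-stage stochastic mixed-integer programs that restricts only the first-stage variables and uses no tolerance. Kim and Dandurand proved that their method terminates under a positive tolerance, and that conclusion fails at tolerance zero. For bounded problems with rational constraints and exactly solved node subproblems, our method returns an optimal solution or proves infeasibility. It also competes with every branch-and-price tree whose disjunctions either split the first-stage space by a hyperplane or involve a single scenario. Let the number $n$ of first-stage variables be fixed. If such a tree with $\tau$ leaves proves a lower bound, our method reaches that bound after $O(\tau^{2n}\Lambda)$ node subproblems, where the bit-length parameter $\Lambda$ does not depend on the number of scenarios. If the tree proves the optimal value, the same estimate holds for termination, provided that the tree resolves ties or the first-stage cost is generic. For rational costs, a randomized variant achieves these results in expected time polynomial in $\tau$ and the input length, given an oracle for single-scenario problems. No method with convex first-stage nodes can have an exponent below $n$.

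**Keywords** stochastic mixed-integer programming · dual decomposition · branch-and-price · general disjunctions · finite termination

**Mathematics Subject Classification** 90C11, 90C15, 90C57, 90C60

## 1 Introduction

Dual decomposition (DD) bounds a stochastic mixed-integer program (SMIP) by treating its scenarios separately, and branching is then used to close the duality gap. We study the split-variable problem

$$
z=\min\Big\{\sum_{j\in\mathcal J}f_j(x_j,y_j):\ x_1=\dots=x_N,\ \ (x_j,y_j)\in G_j\ \ \forall j\in\mathcal J\Big\}. \tag{1}
$$

Here $\mathcal J=\{1,\dots,N\}$, scenario $j$ has probability $p_j$ and cost $f_j(x,y)=p_j(c^Tx+d_j^Ty)$, and

$$
G_j=\{(x,y)\in X\times Y:\ Ax\ge b,\ T_jx+W_jy\ge h_j\}.
$$

The sets $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^{n_2}$ only require certain components to be integer. We put $z=\infty$ if (1) is infeasible. No recourse assumption is made. The following is assumed throughout.

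**Assumption 1** The data $A,b,T_j,W_j,h_j$ are integer, and the entries of $A,T_j,W_j$ have absolute value at most $\Delta\ge1$. A positive integer $B$ with $G_j\subseteq[-B,B]^{n+n_2}$ for all $j$ is given. Node subproblems are solved exactly.

Rational constraints can be scaled to this form. The notation $O_n$ hides factors that depend only on $n$.

Two kinds of branching have been combined with DD. Branch-and-price [15] branches on integer variables of both stages, as does branch-and-bound on the extensive form [18]. Carøe and Schultz [4] branch on first-stage variables only. Kim and Dandurand [13] improved their method by selecting the branching from the Dantzig-Wolfe solution. Their main result [13, Proposition 3] is finite termination when nodes are fathomed at a dispersion tolerance $\epsilon>0$. It does not assert optimality, and the progress per branching in its proof is proportional to $\min_jp_j$. In their experiments, first-stage branching outperforms branch-and-price.

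Exact finite branching is known for pure integer recourse with a fixed technology matrix [1]. The duality gap can also be removed by redundant constraints when the first stage is binary [6]. For general mixed-integer problems, scaled cuts [20] and nonlinear regularizers [22] give bounds that converge in the limit, under suitable recourse assumptions. Dey, Molinaro and Xu [9] bound the size of the DD tree on random binary packing instances. Comparisons with the *smallest* tree have been made for linear programming bounds. Strong branching is studied from this viewpoint in [8], and the smallest size is hard to approximate in general [10]. We know of no earlier result that bounds the work of first-stage branching by the size of the smallest branch-and-price tree.

In this work we prove such a bound, for a new method whose nodes are polyhedra in the first-stage space. Our contributions, all under Assumption 1, are the following.

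- We replace termination within a tolerance by termination at an exact optimum. The number of node subproblems is bounded independently of $N$, the probabilities and the costs.
- We convert any tree with $\tau$ leaves, built from first-stage hyperplane splits and single-scenario disjunctions, into $O_n(\tau^2)$ first-stage hyperplanes that prove the same bound.
- Without knowing the tree, our method reaches its bound after $O_n(\tau^{2n}\Lambda)$ node subproblems, with $\Lambda$ defined in (3). If the tree proves $z$, the method also terminates within this estimate, provided that the tree resolves ties or $c$ is generic. For fixed $n$ and rational costs, a variant needs expected polynomial time relative to a single-scenario oracle.
- We show that the exponent must be at least $n$, and we attain $n$ on infeasible instances. Conversely, branching on integer variables can need $2^{N-1}$ leaves where our method needs a bounded number of nodes.

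Several ideas come from elsewhere. Taking minima of affine dual functions over the leaves of a tree is classical [21,5]. Our induction over the tree is modeled on interpolation in proof complexity [19,14], which was applied to branch-and-bound in [11]. The search combines prune-and-search [17] with simplicial partitions [16] and random sampling [7]. Denominator bounds that do not depend on the number of blocks appear in [3].

Section 2 describes the node subproblems. Section 3 defines the trees used for comparison, presents the new method and proves the main theorem. Section 4 gives examples that separate the methods, and Section 5 lists open questions.

## 2 Node Subproblems and the Lagrangian Dual

A node is a tuple $K=(K_j)_{j\in\mathcal J}$ of sets $K_j\subseteq G_j$, each a finite union of polytopes. Its subproblem is the Dantzig-Wolfe relaxation

$$
z_{LD}(K)=\min\Big\{\sum_j f_j(x,y_j):\ (x,y_j)\in\operatorname{conv}K_j\ \ \forall j\in\mathcal J\Big\}. \tag{2}
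$$

This value equals the Lagrangian dual bound for the nonanticipativity constraints [4]. We need the multipliers in the following standard form.

**Lemma 1** *If $\gamma\in\mathbb R$ and $z_{LD}(K)\ge\gamma$, then there are affine functions $\ell_j:\mathbb R^n\to\mathbb R$ such that $\sum_j\ell_j\ge\gamma$ everywhere and $\ell_j(x)\le f_j(x,y)$ for all $(x,y)\in K_j$.*

*Proof* Write (2) as a linear program in $x$ and in convex weights on the vertices $(x_j^l,y_j^l)$ of $\operatorname{conv}K_j$. Its dual maximizes $\sum_j\mu_j$ subject to $\sum_j\lambda_j=0$ and $\mu_j+\lambda_j^Tx_j^l\le f_j(x_j^l,y_j^l)$. The dual is feasible. It therefore attains $z_{LD}(K)$ if that value is finite, and is unbounded otherwise. Take a dual solution of value at least $\gamma$ and set $\ell_j(x)=\mu_j+\lambda_j^Tx$. □

We break ties lexicographically. Let $v(K)$ be the lexicographic minimum of $(\text{objective},x)\in\mathbb R^{n+1}$ over the feasible set of (2), with $v(K)=\infty$ if that set is empty. Define $v^*$ in the same way for (1), and write $v^*=(z,x^*)$ when it is finite. All comparisons of these tuples are lexicographic. Computing $v(K)$ counts as one node subproblem.

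For a closed polyhedron $C\subseteq\mathbb R^n$, we write $z_{LD}(C)$ and $v(C)$ for the node with $K_j=G_j\cap(C\times\mathbb R^{n_2})$. Shrinking $C$ cannot decrease $v(C)$. For a single point, $F(x):=z_{LD}(\{x\})$ is the true cost of the decision $x$. Hence

$$
v(\{x\})\ge v^*\ \text{ for every }x,\qquad v(C)\le v^*\ \text{ whenever }x^*\in C.
$$

Next we confine $x^*$ to a finite set. Put $\nu=n(n_2+1)$ and $\bar q=(\nu\Delta)^\nu$, and define

$$
\begin{gathered}
\hat S=\{(q,a)\in\mathbb Z\times\mathbb Z^n:\ 1\le q\le\bar q,\ \|a\|_\infty\le qB\},\qquad S=\{a/q:(q,a)\in\hat S\},\\
\Lambda=1+\log_2|\hat S|=O_n(\log\bar q+\log B).
\end{gathered}\tag{3}
$$

These objects depend only on $n,n_2,\Delta$ and $B$.

**Lemma 2** *If (1) is feasible, then $x^*\in S$.*

*Proof* Take a solution attaining $v^*$ and fix its integer components. What remains is a polytope in the continuous components $\xi$ of $x$ and $\eta_j$ of $y_j$. Some vertex $(\xi^*,\eta_1^*,\dots,\eta_N^*)$ of this polytope attains $v^*$. If $x$ has no continuous component, there is nothing to prove.

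Let $\Sigma_j$ consist of the constraints of $G_j$ that are tight at this vertex, viewed as equations in $(\xi,\eta_j)$. These equations have integer data, and the systems $\Sigma_1,\dots,\Sigma_N$ together have a unique solution. Consequently, the affine spaces

$$
E_j=\{\xi:\ (\xi,\eta_j)\text{ solves }\Sigma_j\text{ for some }\eta_j\}
$$

intersect in $\{\xi^*\}$, and each $\Sigma_j$ determines $\eta_j$ once $\xi=\xi^*$.

By repeatedly adding a space that lowers the dimension of the intersection, we find at most $n$ spaces $E_j$ whose intersection is $\{\xi^*\}$. Their systems jointly have a unique solution and at most $\nu$ unknowns. Cramer's rule, applied to a nonsingular square subsystem, gives $\xi^*$ a common denominator of at most $\nu!\,\Delta^\nu\le\bar q$. □

## 3 Branching Methods for Dual Decomposition

### 3.1 Existing Branching Methods

We describe the existing methods by the trees they produce. A *decomposable tree* is a finite binary tree of nodes with root $(G_j)_j$, in which each internal node $K$ has children $K',K''$ of one of two types.

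- **First-stage split.** For a hyperplane $\{g=0\}\subset\mathbb R^n$ and all $j$, we have $K_j'=K_j\cap\{g(x)\le0\}$ and $K_j''=K_j\cap\{g(x)\ge0\}$.
- **Scenario split.** For one scenario $j$ we have $K_j=K_j'\cup K_j''$, and $K_i'=K_i''=K_i$ for $i\ne j$.

An integer disjunction $x_i\le m$ or $x_i\ge m+1$ is the first-stage split at $x_i=m+\frac12$. So the definition covers the trees of [4,13] when no gap is left around a continuous branching point. It also covers branch-and-price [15] and general linear disjunctions within one scenario.

The tree *proves* $\gamma$ if $z_{LD}(K)\ge\gamma$ at every leaf. Each feasible solution survives in some leaf, so this implies $\gamma\le z$. Relaxation (2) is at least as strong as a linear programming relaxation with any cuts valid for the individual sets $K_j$. Thus variable branching on the extensive form with single-scenario cuts is covered too.

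A tree can prove $z$ without displaying an optimal solution. We say that a tree proving $z$ *resolves ties* if $v(K)\ge v^*$ at every leaf. This restricts only the leaves with $z_{LD}(K)=z<\infty$. It holds at such a leaf if, for example, the lexicographic minimizer is feasible for (1). In particular, the tree that fixes all integer variables proves $z$ and resolves ties.

### 3.2 Reduction to First-Stage Hyperplanes

A hyperplane *cuts* a set if the set has points strictly on both sides of it. A set is *uncut* by a family $\mathcal H$ if no member of $\mathcal H$ cuts it. The next proposition removes all scenario splits from a tree.

**Proposition 1** *Suppose that a decomposable tree with $\tau$ leaves proves $\gamma\in\mathbb R$. Then there is a family $\mathcal H$ of at most $\binom\tau2$ hyperplanes in $\mathbb R^n$ such that $z_{LD}(C)\ge\gamma$ for every polyhedron $C$ uncut by $\mathcal H$.*

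*Proof* For each leaf $t$, take functions $\ell^t_j$ from Lemma 1. Let $\mathcal H$ contain the hyperplane of each first-stage split. In addition, for each pair of leaves $t',t''$ whose lowest common ancestor is a scenario split on $j$, include $\{\ell_j^{t'}=\ell_j^{t''}\}$ if this set is a hyperplane. Every internal node is the lowest common ancestor of at least one pair of leaves, so $|\mathcal H|\le\binom\tau2$.

Fix an uncut polyhedron $C$. We show, from the leaves upward, that the subtree of each node $K$ has a leaf $t$ with

$$
\ell_i^t(x)\le f_i(x,y)\qquad\text{for all }i\in\mathcal J\text{ and all }(x,y)\in K_i\text{ with }x\in C. \tag{4}
$$

At a leaf, this is Lemma 1. At a first-stage split, $C$ lies in one of the two closed halfspaces, and the leaf selected for the corresponding child satisfies (4).

Consider a scenario split on $j$, and let $t',t''$ be the leaves selected for $K',K''$. The function $\ell_j^{t'}-\ell_j^{t''}$ is either constant or has its zero set in $\mathcal H$. By symmetry, we may therefore assume that $\ell_j^{t'}\le\ell_j^{t''}$ on $C$. Select $t=t'$. For $i\ne j$, inequality (4) holds because $K_i=K_i'$. For $i=j$, it holds on $K_j'$ by induction. On $K_j''$, for $x\in C$, it follows from

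$$
\ell_j^{t'}(x)\le\ell_j^{t''}(x)\le f_j(x,y).
$$

This completes the induction.

At the root, the affine inequalities (4) extend to the convex hulls of the sets $G_i\cap(C\times\mathbb R^{n_2})$. Summing over $i$ gives $z_{LD}(C)\ge\gamma$. □

An arrangement of $h\ge1$ hyperplanes has $O_n(h^n)$ cells. Splitting on the members of $\mathcal H$ in turn thus gives a tree with $O_n(\tau^{2n})$ leaves that proves $\gamma$ by first-stage splits alone. The argument extends to ties.

**Proposition 2** *Suppose that $z<\infty$ and that a decomposable tree with $\tau$ leaves proves $z$ and resolves ties. Then there is a family of at most $(n+1)\binom\tau2$ hyperplanes such that $v(C)\ge v^*$ for every polyhedron $C$ that it leaves uncut.*

*Proof* For $\delta>0$ and $i=0,\dots,n$, define

$$
c^i=c+\sum_{r=1}^i\delta^re_r,\qquad \gamma^i=z+\sum_{r=1}^i\delta^rx_r^*,
$$

where $e_r$ is the $r$th unit vector. The feasible sets of (2) at the leaves have finitely many vertices, and each vertex satisfies $(\text{objective},x)\ge v^*$. For small $\delta$, the tree therefore proves $\gamma^i$ for the problem with cost $c^i$, for every $i$. Take the union of the $n+1$ families given by Proposition 1.

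If $C$ is uncut and $v(C)=(\zeta,\hat x)$ is finite, then

$$
\zeta+\sum_{r=1}^i\delta^r\hat x_r\ge\gamma^i\qquad(i=0,\dots,n).
$$

Suppose $(\zeta,\hat x)<v^*$, and let $i$ be the first position where they differ, with the objective in position 0. Then the $i$th inequality fails, a contradiction. □

For infeasible problems, linearly many hyperplanes suffice.

**Proposition 3** *If a decomposable tree with $\tau$ leaves proves $\infty$, then there is a family of at most $(n+2)\tau$ hyperplanes such that $v(C)=\infty$ for every polyhedron $C$ that it leaves uncut.*

*Proof* Include the hyperplanes of all first-stage splits. Consider a leaf $K$ at which every $K_j$ is nonempty. The projections of the polytopes $\operatorname{conv}K_j$ onto $x$ have empty intersection. By Helly's theorem, there are at most $n+1$ halfspaces $\{g_r\le0\}$ with empty intersection, each containing one of these projections. By Farkas' lemma, the halfspaces $\{g_r\le\eta\}$ still have empty intersection for some $\eta>0$. Include the hyperplanes $\{g_r=\eta\}$.

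Let $C$ be uncut, and suppose that every $G_j$ has a point $w_j$ whose first-stage part lies in $C$. Descend from the root. At a first-stage split, choose a side containing $C$. At a scenario split on $j$, choose a child containing $w_j$. We reach a leaf with $w_j\in K_j$ for all $j$.

For this leaf, $C$ meets each halfspace $\{g_r\le0\}$. Being uncut, $C$ lies in every halfspace $\{g_r\le\eta\}$, which is impossible. Hence some $G_j\cap(C\times\mathbb R^{n_2})$ is empty. □

### 3.3 New Branching Method

The hyperplanes of Section 3.2 depend on a tree that we do not know. We therefore branch in a way that makes progress against every small family of hyperplanes at once.

Give the points of $S$ positive integer weights with total at most $|\hat S|$. A *$k$-branching* of a nonempty set $U\subseteq S$ is a finite family of closed polyhedra that covers $U$ and has the following property: for any family of at most $k$ hyperplanes, the uncut members cover at least half of the weight of $U$.

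Our first construction uses Matoušek's partition theorem [16]. A hyperplane is said to *cross* a set if it meets the set without containing it. The theorem gives a constant $c_n\ge1$ such that, for every finite $U\subset\mathbb R^n$ and every integer $2\le s<|U|$, the following holds. The set $U$ can be partitioned into classes with at least $s$ and fewer than $2s$ points. Each class is contained in a relatively open simplex, possibly unbounded or of lower dimension. Every hyperplane crosses at most $c_n(|U|/s)^{1-1/n}$ of these simplices. For $n=1$, one simply takes consecutive classes.

**Lemma 3** *For unit weights, put $\varrho=\lceil(4c_nk)^n\rceil$. Every nonempty $U\subseteq S$ has a $k$-branching with at most $2\varrho$ members, which are single points if $|U|\le2\varrho$.*

*Proof* Single points are never cut, so assume $|U|>2\varrho$. Apply the partition theorem with $s=\lfloor|U|/\varrho\rfloor$. Then $r=|U|/s$ satisfies $\varrho\le r<2\varrho$, and there are at most $r$ classes. Take the closures of the simplices.

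An uncrossed simplex lies in the hyperplane or on one side of it, so its closure is uncut. The classes whose simplices are crossed by at least one of $k$ hyperplanes contain at most

$$
2s\,kc_nr^{1-1/n}=2kc_nr^{-1/n}|U|\le|U|/2
$$

points. □

The second construction has more members, but it does not require listing $U$. Here the weight of $x\in S$ is the number of pairs $(q,a)\in\hat S$ with $a/q=x$.

**Lemma 4** *Draw $m=\lceil C_nk\log(2k)\rceil$ independent points from $U$ with probabilities proportional to their weights, where $C_n$ is a sufficiently large constant. Let $Z$ consist of these points and $0,e_1,\dots,e_n$. Let $\mathcal G$ be the set of nonzero affine functions that vanish on $n$ affinely independent points of $Z$. With probability at least $1/2$, the following condition holds:*

(∗) *for all $g,g'\in\mathcal G$, if the wedge $\{g>0>g'\}$ misses $Z$, then it contains at most the fraction $\varepsilon=1/(2n(n+1)k)$ of the weight of $U$.*

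*Under (∗), the closed faces of the arrangement of the hyperplanes $\{g=0\}$, $g\in\mathcal G$, form a $k$-branching of $U$ with $O_n(m^{n^2})$ members.*

*Proof* A wedge is specified by two $n$-tuples of indices of points and two signs. There are at most $4(m+n+1)^{2n}$ such choices. Condition on the sampled points used in one choice. If the wedge has relative weight above $\varepsilon$, the other sampled points all miss it with probability at most $e^{-\varepsilon(m-2n)}$. For large $C_n$, the union bound gives (∗) with probability at least $1/2$.

Assume (∗), and fix any hyperplane $\{g=0\}$. Choose signs $\sigma(x)\in\{-1,1\}$ with $\sigma(x)g(x)\ge0$ for $x\in Z$. The affine functions $g'$ with $\sigma(x)g'(x)\ge0$ on $Z$ form a polyhedral cone in an $(n+1)$-dimensional space. This cone is pointed because $Z$ affinely spans $\mathbb R^n$, and its extreme rays belong to $\mathcal G$. By Carathéodory's theorem, $g$ is a nonnegative combination of at most $n+1$ extreme rays $g_r$.

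Each wedge $\{g_r>0>g_{r'}\}$ misses $Z$, so these wedges together have relative weight at most $n(n+1)\varepsilon$. At a point outside them, the $g_r$ are all nonnegative or all nonpositive. The same is then true on the closure of the face containing that point, so $\{g=0\}$ does not cut this closed face.

For $k$ hyperplanes, the excluded weight is at most $kn(n+1)\varepsilon=1/2$. Finally, the arrangement has at most $(m+n+1)^n$ hyperplanes, which gives the bound on the number of faces. □

Algorithm 1 states the method. We call a pass through lines 3–13 a *stage* and a pass through lines 5–8 a *round*. Each round discards at least half of the remaining weight, choosing the candidates with the highest bounds. The node sets may overlap, so the method builds a cover of $S$ and not a tree.

**Algorithm 1** First-Stage Branching by Halving

```
 1: Initialize z_LB ← −∞ and k ← 1
 2: loop
 3:    U ← S and β ← ∞
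 4:    while U is nonempty do
 5:       Construct a k-branching of U
 6:       Compute v(C) for each of its members C
 7:       Let θ be the largest of these values such that the members
             with v(C) ≥ θ cover at least half of the weight of U
 8:       Delete from U the points they cover, and set β ← min{β, θ}
 9:    end while
10:    if β = ∞ then set z_LB ← ∞ and return "infeasible"
11:    Write β = (ζ, x̂) and set z_LB ← max{z_LB, ζ}
12:    if F(x̂) = ζ then return x̂
13:    k ← 2k
14: end loop
```

**Proposition 4** *Every stage has at most $\Lambda$ rounds and ends with $\beta\le v^*$. Any answer returned is correct, and the algorithm returns if $\beta\ge v^*$. Moreover, let $\mathcal H$ be a family of at most $k$ hyperplanes, and suppose that $v(C)\ge\omega$ for every polyhedron $C$ generated in the stage and uncut by $\mathcal H$. Then $\beta\ge\omega$.*

*Proof* The threshold $\theta$ exists because the members cover $U$. The weight of $U$ is an integer that starts at no more than $2^{\Lambda-1}$ and is at least halved in each round. This bounds the number of rounds.

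If (1) is feasible, Lemma 2 shows that $x^*$ is deleted in some round. It then lies in a member $C$ with $\beta\le\theta\le v(C)\le v^*$. If (1) is infeasible, $\beta\le v^*$ is trivial. Thus line 10 is correct and $z_{LB}\le z$. At a return in line 12, we have $z\le F(\hat x)=\zeta\le z$. If $\beta\ge v^*$, then $\beta=v^*$, and the test in line 10 or line 12 succeeds.

For the last claim, the uncut members cover at least half of the weight of $U$ in each round. Hence every threshold is at least $\omega$. □

We can now prove the main result. When Lemma 3 is used, we fix one branching for each pair $(U,k)$, independently of the costs.

**Theorem 1** *Under Assumption 1, Algorithm 1 with the branchings of Lemma 3 has the following properties.*

(a) *It returns an optimal first-stage solution or correctly reports infeasibility after $O_n(|S|\Lambda)$ node subproblems. This bound depends only on $n,n_2,\Delta$ and $B$.*

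(b) *If some decomposable tree with $\tau$ leaves proves $\gamma$, then $z_{LB}\ge\gamma$ after $O_n(\tau^{2n}\Lambda)$ node subproblems.*

(c) *Suppose that some decomposable tree with $\tau$ leaves proves $z$. If this tree resolves ties, or if $c$ lies outside a certain finite union of hyperplanes that does not depend on the tree, then the algorithm terminates after $O_n(\tau^{2n}\Lambda)$ node subproblems. If $z=\infty$, it terminates after $O_n(\tau^n\Lambda)$ node subproblems.*

*Proof* A stage solves $O_n(k^n\Lambda)$ node subproblems. Since $k$ doubles, for any $h\ge0$ the first stage with $k\ge h$ is completed after a total of

$$
O_n\big((h+1)^n\Lambda\big) \tag{5}
$$

node subproblems, unless the algorithm has already returned with $z_{LB}=z$.

(a) Consider the first stage with $2\varrho\ge|S|$. It has $k^n=O_n(|S|)$. All its nodes are single points, whose values are at least $v^*$. Proposition 4 shows that the algorithm returns, and (5) gives the count.

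(b) For finite $\gamma$, apply Proposition 4 with the hyperplanes of Proposition 1 and $\omega=(\gamma,-\infty,\dots,-\infty)$. For $\gamma=\infty$, use Proposition 3 and $\omega=\infty$. In both cases (5) gives the count.

(c) If $z=\infty$, use Propositions 3 and 4. If $z<\infty$ and the tree resolves ties, use Propositions 2 and 4 with $\omega=v^*$. Again (5) gives the counts.

It remains to treat generic $c$ with $z<\infty$. There are finitely many sets $U$, and the branchings consist of points once $k$ is large. So the polyhedra that can occur in line 5 form a finite family $\mathcal C$ that does not depend on $c$.

Consider a vertex $(x,y)$ of the feasible set of (2) for some $C\in\mathcal C$, and a vertex $(x',y')$ of the convex hull of the feasible set of (1). If $x\ne x'$, their objective values agree only on the hyperplane

$$
\Big\{c:\ c^T(x-x')+\sum_jp_jd_j^T(y_j-y_j')=0\Big\}.
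$$

Exclude these finitely many hyperplanes. Both $v(C)$ and $v^*$ are attained at such vertices, so $z_{LD}(C)=z$ now implies $v(C)=v^*$ for $C\in\mathcal C$. By Proposition 1 with $\gamma=z$, every uncut $C\in\mathcal C$ therefore has $v(C)\ge v^*$. Proposition 4 and (5) finish the proof. □

Theorem 1 counts node subproblems, as [13] does, and does not charge for constructing the branchings. The next result accounts for all work outside the scenario problems. A *scenario oracle* minimizes a linear function over one set $G_j$, subject to additional linear constraints on $x$.

**Theorem 2** *Let Assumption 1 hold, let $n$ be fixed, and let the costs and probabilities be rational. Run Algorithm 1 with the branchings of Lemma 4, resampling until (∗) holds. Then it terminates with probability one, and its answer is correct. It can be implemented with a scenario oracle so that, under the hypotheses of Theorem 1(b) and 1(c), respectively, it reaches $\gamma$ and terminates in expected time polynomial in $\tau$ and the input length.*

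*Proof* Proposition 4 applies to any $k$-branchings. The family of possible node sets is again finite and independent of $c$. The proof of Theorem 1 therefore shows that only stages with $k=O_n(\tau^2)$ are needed. A tree that resolves ties always exists, and each round needs at most two samples in expectation. This proves termination. It remains to implement a stage in expected time polynomial in $k$ and the input length.

A stage uses at most $\Lambda$ accepted samples. Together with the current trial sample, they define polynomially many hyperplanes, each with integer coefficients of $O_n(\Lambda)$ bits. For fixed $n$, the faces of their arrangement can be listed in polynomial time. The set $U$, and each subset of $U$ to be weighed in line 7 or in (∗), is the intersection of $S$ with a union of these faces.

The weight of a face is the number of pairs $(q,a)\in\hat S$ that satisfy its homogenized sign conditions. A strict inequality between integers can be written as a weak one. Thus this weight is the number of integer points in a rational polytope in $\mathbb R^{n+1}$. Barvinok's algorithm [2] counts such points in polynomial time in fixed dimension. The same counts allow sampling: choose a face according to its weight, and determine the coordinates of $(q,a)$ by binary search.

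Finally, the vertices of $\operatorname{conv}(G_j\cap(C\times\mathbb R^{n_2}))$ have polynomial encoding length. Indeed, each is a vertex of a rational polytope obtained by fixing the integer components within $[-B,B]$. For such polytopes, linear optimization and separation are polynomially equivalent [12, Chapter 6]. The scenario oracle therefore gives a separation oracle for the feasible set of (2). Then $n+1$ successive linear optimizations compute $v(C)$. Evaluating $F(\hat x)$ takes $N$ oracle calls. □

## 4 Comparison of the Branching Methods

### 4.1 Branching on First-Stage Variables

The termination result of [13] cannot be extended to tolerance zero by any choice of branching variables or branching points. The obstruction is of the kind discussed in [1].

**Proposition 5** *There is an instance with $n=N=2$ on which the methods of [4] and [13] never terminate when all tolerances are zero, although a decomposable tree with two leaves proves $z$ and resolves ties.*

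*Proof* Minimize $-x_1-x_2$ over continuous $x\in[0,1]^2$. Scenario 1 has a binary variable $y$ and requires $x_1\le y$ and $x_2\le1-y$. Scenario 2 requires $x_1=x_2$. The only feasible decision is $x=0$, so $z=0$. After a split on $y$, both leaves force $x=0$ and have value $v^*$.

At tolerance zero, the two methods discard a box only if its bound is at least $z$. This is clear for fathoming by bound or by integer feasibility. If instead the selected scenario solutions agree in $x$, they form a feasible solution. They also minimize the Lagrangian, so their cost equals the bound.

A terminating run would thus cover $[0,1]^2$ by finitely many closed boxes with nonnegative bounds. One of these boxes contains $(t,t)$ for a sequence $t\downarrow0$, and hence contains $[0,t]^2$ for some $t>0$. The point $(t/2,t/2)$ is the midpoint of $(t,0)$ and $(0,t)$, which are feasible in scenario 1. It is also feasible in scenario 2. So the bound of this box is at most $-t$, a contradiction. □

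### 4.2 Branching on Integer Variables

Theorem 1 has no converse for conventional branch-and-price.

**Proposition 6** *For every $N\ge2$ there is an instance with $n=1$ on which every decomposable tree that branches only on integer variables needs $2^{N-1}$ leaves to prove $z$, while Algorithm 1 with Lemma 3 solves $O(1)$ node subproblems.*

*Proof* Let $x\in[-1,1]$ be continuous, let $c=0$, and use equal probabilities. Scenario $N$ requires $x=0$ and has zero cost. Every other scenario has cost $-u-u'$ and constraints

$$
x=u-u',\qquad 0\le u\le y,\qquad 0\le u'\le1-y,\qquad y\in\{0,1\}.
$$

Then $z=0$. Each scenario admits $x=0$ at zero cost with either value of $y$. A scenario whose binary variable is not fixed can average $x=1$ and $x=-1$ at cost $-1$. A node with an unfixed binary variable therefore has a negative bound, and all $2^{N-1}$ assignments are needed.

On the other hand, split at $x=0$. In either child, a convex combination with mean zero uses only points with $x=0$. Both children thus have value $v^*$. Theorem 1(c) applies with $\tau=2$, and $\Lambda$ is constant. □

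### 4.3 Limits of First-Stage Branching

The exponent in Theorem 1 must grow linearly with $n$.

**Proposition 7** *For all $n,s\ge1$ there is an infeasible instance with two scenarios that has a decomposable tree with at most $2ns+1$ leaves proving $\infty$, but in which every cover of the first-stage integer points by convex sets with infeasible relaxations has at least $s^n$ members.*

*Proof* Let $x\in\{0,\dots,2s-1\}^n$. Scenario 1 requires $x=2u$ with $u$ integer. Scenario 2 requires $x=2u'+r$ with $u'$ integer, $r\in\{0,1\}^n$ and $\sum_ir_i\ge1$.

Branch on $r_1,\dots,r_n$ in turn, continuing along the child with $r_i=0$. The last such child is infeasible. Below the child with $r_i=1$, fix $x_i$ using $2s$ leaves. At each of these leaves, one scenario is infeasible by parity. The tree has at most $2ns+1$ leaves.

Now let a convex set $C$ contain distinct first-stage points $x,x'$ with all coordinates even. Write $x'-x=mw$, where $w$ is a primitive integer vector and $m\ge2$. The point $x+w$ lies between $x$ and $x'$ and has an odd coordinate. It is feasible in scenario 2 and is a convex combination of points of $C$ feasible in scenario 1. Hence the relaxation on $C$ is feasible. Each of the $s^n$ even points therefore needs its own member of the cover. □

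For fixed $n$, this gives a lower bound of order $\tau^n$, which matches the infeasible case of Theorem 1(c) up to the factor $\Lambda$.

The example also shows why disjunctions that couple scenarios must be excluded. For $n=1$, the relaxation implies $u-u'=1/2$. The single disjunction $u-u'\le0$ or $u-u'\ge1$ then proves infeasibility, whereas first-stage branching needs $s$ nodes.

## 5 Summary and Directions of Future Work

For bounded SMIPs with rational constraints and exactly solved nodes, we have strengthened finite termination under a positive tolerance to finite termination at an exact optimum. In fixed first-stage dimension, our method reaches the bound of any decomposable tree with polynomial overhead. This supports, in theory, the preference for first-stage branching expressed in [4,13], provided that general first-stage inequalities are allowed. The method has not been implemented, and its bounds are useful only for small $n$. We leave three questions open.

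- For feasible problems, the best exponent of $\tau$ lies at or below $2n$, while the general lower bound is $n$. What is its value?
- Can a local rule, using only the Dantzig-Wolfe columns at the current node, achieve a polynomial guarantee?
- Does Proposition 1 extend to multistage problems with a fixed number of stages and a fixed state dimension?
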